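# A SHORT EFFICIENCY PROOF FOR IMPORTANCE SAMPLING IN LINEAR PROGRAMS WITH GAUSSIAN RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the estimator of Ahn and Zheng (2021) for the probability that a fixed linear program with a nondegenerate Gaussian right-hand side has a finite optimal value above a large threshold. Whenever this probability is positive, the estimator is logarithmically efficient, and we give a short, self-contained proof of this theorem. A single inequality, valid at every positive threshold, bounds each simulation output by a constant times a power of the target probability, with exponent arbitrarily close to one. It follows from the convexity of a polyhedron and of a quadratic form, without any large deviations estimate. The proof also covers the sample allocation used in the original implementation and yields an explicit bound on the relative variance.

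## 1 INTRODUCTION

Losses in financial and distribution networks are often modeled as optimal values of linear programs whose right-hand sides are random shocks (Eisenberg and Noe 2001; Blanchet et al. 2019). Assessing the risk of such a network amounts to estimating a small tail probability of the optimal value, a task for which plain Monte Carlo is too expensive. Specialized schemes are given by Ahn and Kim (2018) and Blanchet et al. (2019).

This paper concerns the scheme of Ahn and Zheng (2021), which applies to standard-form programs with Gaussian right-hand sides. It splits the rare event into polyhedra indexed by dual feasible bases and samples each polyhedron from a Gaussian distribution centered at its most likely point. Their main result, Theorem 4, states that the resulting estimator is logarithmically efficient. Its proof passes through three limit theorems and a perturbation lemma for quadratic programs, and it uses Karush–Kuhn–Tucker multipliers, truncated normal densities, and Mills ratio asymptotics.

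The simplest earlier route that we know is the dominating point argument of Sadowsky and Bucklew (1990); see also Dieker and Mandjes (2005) and Proposition 1 of Bai et al. (2021). A supporting half-space bounds the likelihood ratio, and a large deviations principle supplies a matching lower bound on the probability. To apply it here, one must also check that each polyhedron is regular enough for that lower bound, show that the rescaled values of the quadratic programs defining the shifts converge, and compare decay rates across the bases.

Finer results require more work. Building on Hashorva and Hüsler (2003), Bai et al. (2022) prove that the relative variance of a mixture estimator for piecewise linear Gaussian problems grows at most polynomially. Li et al. (2026) obtain sharp asymptotics for mean shifting when the boundary is smooth. Ahn and Zheng (2023) achieve bounded relative error for convex sets with a different sampling distribution.

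Our contribution is a proof that compares the likelihood ratio directly with the probability at the same threshold, so that no decay rate has to be identified. We keep the classical half-space bound and replace the large deviations analysis with one integral estimate. Each polyhedron contains a translate of a fixed cone with vertex at the sampling mean, and the convexity of the Gaussian exponent bounds the mass of this translate from below. The efficiency theorem follows for every mean and every positive definite covariance matrix, provided only that the target probability is not identically zero. The three limit theorems of Ahn and Zheng (2021) become corollaries.

The ingredients have precedents. Integrating over a subset of the rare event placed near its most likely point is standard, and both Ahn and Zheng (2021) and Bai et al. (2022) do so. Our estimate for a translated cone is an elementary relative of Gaussian shift inequalities (Kuelbs and Li 1998) and of the Harnack inequality of Wang (1997). Our intermediate variance bound has the same form as a bound of Owen et al. (2019) for unions of events. None of these results is invoked in the proofs.

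Throughout, vector inequalities hold coordinatewise, $\mathbf{1}$ is the all-ones vector, $\mathbf{e}_1$ is the first unit vector, and $\mathbb{1}\{\cdot\}$ is an indicator. We write $f\sim g$ if $f(v)/g(v)\to1$ as $v\to\infty$.

Section 2 sets up the problem and records the geometry that we need. Section 3 states the key inequality and the efficiency theorem. Section 4 examines the variance bound in an example, and Section 5 concludes. The appendix contains the proofs, of which the first two establish the main theorem.

## 2 PROBLEM FORMULATION

### 2.1 The Main Problem

Fix $\mathbf{c}\in\mathbb{R}^n$ and an $m\times n$ matrix $\mathbf{A}$ of rank $m$, and let

$$
h(\mathbf{z})=\inf\{\mathbf{c}^\top\mathbf{x}:\mathbf{A}\mathbf{x}=\mathbf{z},\ \mathbf{x}\ge\mathbf{0}\}.
$$

Let $\mathbf{b}\sim N(\boldsymbol{\mu},\boldsymbol{\Sigma})$, where $\boldsymbol{\Sigma}$ is positive definite. The target is

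$$
p(v)=\mathsf{P}\big(v\le h(\mathbf{b})<\infty\big),\qquad v>0.
$$

Infeasible right-hand sides are not counted, in agreement with equation (3) of Ahn and Zheng (2021). We need no assumption on how likely they are. We assume that $p$ is not identically zero, since otherwise the following criterion is undefined. An unbiased estimator $Z(v)$ of $p(v)$ is *logarithmically efficient* (Asmussen and Glynn 2007) if

$$
\liminf_{v\to\infty}\frac{\log\mathsf{Var}(Z(v))}{\log p(v)^2}\ge1. \tag{1}
$$

We write $Q(\mathbf{w})=\mathbf{w}^\top\boldsymbol{\Sigma}^{-1}\mathbf{w}/2$, so that the density of $N(\mathbf{0},\boldsymbol{\Sigma})$ is $\varphi(\mathbf{w})=\varphi(\mathbf{0})e^{-Q(\mathbf{w})}$.

### 2.2 Bases and Their Cones

A *basis* is a set $B$ of $m$ column indices for which the submatrix $\mathbf{A}_B$ is invertible. It is *dual feasible* if $\mathbf{c}_B^\top\mathbf{A}_B^{-1}\mathbf{A}\le\mathbf{c}^\top$. In that case, weak duality gives $h(\mathbf{z})=\mathbf{c}_B^\top\mathbf{A}_B^{-1}\mathbf{z}$ on the *critical region* $\{\mathbf{z}:\mathbf{A}_B^{-1}\mathbf{z}\ge\mathbf{0}\}$.

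The estimator takes as input a collection $\mathscr{B}$ of dual feasible bases whose critical regions cover the feasible right-hand sides and overlap only in null sets. Such a collection exists whenever some basis is dual feasible (Gal and Nedoma 1972; Prékopa 1995, Section 15.2). For $v\ge0$, put

$$
\Theta_B^v=\{\mathbf{z}:\mathbf{A}_B^{-1}\mathbf{z}\ge\mathbf{0},\ \mathbf{c}_B^\top\mathbf{A}_B^{-1}\mathbf{z}\ge v\},\qquad p_B(v)=\mathsf{P}(\mathbf{b}\in\Theta_B^v).
$$

Then, for $v>0$,

$$
p(v)=\sum_{B\in\mathscr{B}}p_B(v). \tag{2}
$$

If $\mathbf{c}_B\le\mathbf{0}$, then $\Theta_B^v$ is empty for every $v>0$, so we delete $B$ from $\mathscr{B}$. At least one basis remains because $p$ is not identically zero.

For each remaining basis and each $v\ge0$, the open set $\{\mathbf{y}>\mathbf{0}:\mathbf{c}_B^\top\mathbf{y}>v\}$ is nonempty, and $\mathbf{A}_B$ maps it into $\Theta_B^v$. Hence $p_B(v)>0$, and

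$$
\kappa_B=\int_{\Theta_B^0}\varphi(\mathbf{w})\,\mathrm{d}\mathbf{w}\in(0,1].
$$

Also, $p(v)\to0$ as $v\to\infty$, since $p_B(v)\le\mathsf{P}(\mathbf{c}_B^\top\mathbf{A}_B^{-1}\mathbf{b}\ge v)$. Finally, $\Theta_B^0$ is a cone, and adding the defining inequalities shows that

$$
\mathbf{a}+\Theta_B^0\subset\Theta_B^v\qquad\text{for every }\mathbf{a}\in\Theta_B^v. \tag{3}
$$

## 3 EFFICIENCY OF THE IMPORTANCE SAMPLING SCHEME

We first bound the estimator attached to one basis and then sum over the bases. The assumptions of Section 2 remain in force.

### 3.1 The Estimator for One Basis

Let $\boldsymbol{\mu}_B^*$ minimize $Q(\mathbf{z}-\boldsymbol{\mu})$ over the nonempty closed convex set $\Theta_B^v$, and let $q_B^*(v)$ be the minimum. With $\mathbf{Z}\sim N(\boldsymbol{\mu}_B^*,\boldsymbol{\Sigma})$, the estimator of Ahn and Zheng (2021) for $p_B(v)$ is

$$
Z_B^*(v)=\exp\big(-Q(\mathbf{Z}-\boldsymbol{\mu})+Q(\mathbf{Z}-\boldsymbol{\mu}_B^*)\big)\,\mathbb{1}\{\mathbf{Z}\in\Theta_B^v\}. \tag{4}
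$$

The exponential factor is the likelihood ratio, so $\mathsf{E}[Z_B^*(v)]=p_B(v)$.

**Theorem 1** For every $B\in\mathscr{B}$, $v>0$, and $\varepsilon\in(0,1)$,

$$
0\le Z_B^*(v)\le e^{-q_B^*(v)}\le\left(\frac{p_B(v)}{\kappa_B\,\varepsilon^{m/2}}\right)^{1-\varepsilon}. \tag{5}
$$

Thus every output of the simulation is at most a constant times $p_B(v)^{1-\varepsilon}$. The constant does not depend on $v$ or $\boldsymbol{\mu}$, because the same cone fits at every point of $\Theta_B^v$ by (3). This is why we never need to know how $\boldsymbol{\mu}_B^*$ moves as the threshold grows.

### 3.2 The Aggregate Estimator

The aggregate estimator $Z^*(v)$ averages $N_B$ independent copies of (4) for each basis, independently across bases, and adds the averages. It is unbiased by (2). With $\sigma_B^2=\mathsf{Var}(Z_B^*(v))$, its variance is

$$
\mathsf{Var}(Z^*(v))=\sum_{B\in\mathscr{B}}\frac{\sigma_B^2}{N_B}. \tag{6}
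$$

Each $\sigma_B$ is positive, since (4) has a positive mean and vanishes with positive probability. Given a fixed budget $N\ge1$, Ahn and Zheng (2021) use the two allocations

$$
\text{(a)}\ \ N_B=N\frac{\sigma_B}{\sum_{B'\in\mathscr{B}}\sigma_{B'}},\qquad\quad
\text{(b)}\ \ N_B=N\frac{e^{-q_B^*(v)}}{S},\quad\text{where } S=\sum_{B'\in\mathscr{B}}e^{-q_{B'}^*(v)}.
$$

Their Theorem 4 concerns (a), with integrality ignored in (6). Their Algorithm 2 implements (b), which does not require the unknown variances.

**Theorem 2** Let $\Gamma=\sum_{B\in\mathscr{B}}\kappa_B^{-1}$. Under either allocation, with or without rounding each $N_B$ up to an integer,

$$
\mathsf{Var}(Z^*(v))\le\frac{\Gamma}{N}\,\varepsilon^{-m/2}\,p(v)^{2-\varepsilon}\qquad\text{for all }v>0\text{ and }\varepsilon\in(0,1). \tag{7}
$$

In particular, $Z^*(v)$ is logarithmically efficient.

Case (a) contains Theorem 4 of Ahn and Zheng (2021) in full. Rounding up costs at most $|\mathscr{B}|$ extra samples. Moreover, any allocation with all $N_B\ge1$ gives each basis at least as many samples as (b) does with $N=1$, so every such allocation is logarithmically efficient as well.

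The next two results are not needed for Theorem 2. They come from letting $\varepsilon$ depend on $v$. The first recovers Theorems 1–3 of Ahn and Zheng (2021), with remainder estimates.

**Corollary 1** Let $q_B=\min_{\mathbf{z}\in\Theta_B^1}Q(\mathbf{z})$. As $v\to\infty$, for each $B\in\mathscr{B}$,

$$
\log p_B(v)=-q_Bv^2+O(v),\qquad \log\mathsf{E}[Z_B^*(v)^2]=-2q_Bv^2+O(v).
$$

Furthermore, $\log p(v)=-v^2\min_{B\in\mathscr{B}}q_B+O(v)$.

**Corollary 2** Under the allocations of Theorem 2, for every $v>0$,

$$
\frac{\mathsf{Var}(Z^*(v))}{p(v)^2}\le\frac{e\,\Gamma}{N}\left(1+\log\frac1{p(v)}\right)^{m/2}. \tag{8}
$$

In particular, the relative variance is $O(v^m)$ as $v\to\infty$.

## 4 AN EXPLICIT EXAMPLE

One might expect so short an argument to be wasteful. The following example shows that the exponent $m/2$ in (8) cannot be lowered under the assumptions of Section 2.

**Proposition 1** Let $n=m$, $\mathbf{A}=\mathbf{I}$, $\mathbf{c}=\mathbf{e}_1$, and $\boldsymbol{\Sigma}^{-1}=\mathbf{I}+\mathbf{1}\mathbf{1}^\top$. For any fixed $\boldsymbol{\mu}$ and any fixed integer $N\ge1$,

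$$
\log\frac1{p(v)}\sim v^2\qquad\text{and}\qquad\frac{\mathsf{Var}(Z^*(v))}{p(v)^2}\sim\frac{2^{1-m}}{N\varphi(\mathbf{0})}\,v^m.
$$

Here the rare event is exactly a translate of $\Theta_B^0$, and for large $v$ the sampling mean is its vertex. The program is infeasible when $\mathbf{b}$ leaves the nonnegative orthant, but the choice of $\boldsymbol{\mu}$ can make this as unlikely as we wish.

## 5 CONCLUDING REMARKS

Theorem 1 uses only that the target set is closed, convex, and stable under adding a cone of positive volume. It therefore holds, with the same proof, for any nonempty set with these properties. Two limitations remain. First, the constants $\kappa_B$ may be very small in high dimensions, so (8) describes the dependence on the threshold for a fixed program and may be pessimistic as a sample size rule. Second, the argument relies on the Gaussian density and on deterministic $\mathbf{A}$ and $\mathbf{c}$. It would be interesting to find an equally direct comparison when the constraint matrix is random.

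## A PROOFS OF THEORETICAL RESULTS

**Proof of Theorem 1.** Write $\mathbf{a}=\boldsymbol{\mu}_B^*$, $\mathbf{d}=\mathbf{a}-\boldsymbol{\mu}$, and $q=Q(\mathbf{d})=q_B^*(v)$. Let $\mathbf{z}\in\Theta_B^v$. Since $\Theta_B^v$ is convex, the function $t\mapsto Q(\mathbf{d}+t(\mathbf{z}-\mathbf{a}))$ is minimized over $[0,1]$ at $t=0$, so its derivative there is nonnegative. Therefore

$$
Q(\mathbf{z}-\boldsymbol{\mu})-Q(\mathbf{z}-\mathbf{a})=q+\mathbf{d}^\top\boldsymbol{\Sigma}^{-1}(\mathbf{z}-\mathbf{a})\ge q,
$$

which gives $0\le Z_B^*(v)\le e^{-q}$.

Since $Q$ is convex and homogeneous of degree two, every $\mathbf{w}\in\mathbb{R}^m$ satisfies

$$
Q(\mathbf{d}+\mathbf{w})\le(1-\varepsilon)\,Q\Big(\frac{\mathbf{d}}{1-\varepsilon}\Big)+\varepsilon\,Q\Big(\frac{\mathbf{w}}{\varepsilon}\Big)=\frac{q}{1-\varepsilon}+Q\Big(\frac{\mathbf{w}}{\sqrt\varepsilon}\Big).
$$

Using (3), then this inequality, and then the scale invariance of the cone $\Theta_B^0$, we obtain

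$$
p_B(v)\ge\int_{\Theta_B^0}\varphi(\mathbf{d}+\mathbf{w})\,\mathrm{d}\mathbf{w}\ge e^{-q/(1-\varepsilon)}\int_{\Theta_B^0}\varphi\Big(\frac{\mathbf{w}}{\sqrt\varepsilon}\Big)\,\mathrm{d}\mathbf{w}=e^{-q/(1-\varepsilon)}\,\varepsilon^{m/2}\kappa_B. \tag{9}
$$

Rearranging gives the last inequality in (5). □

**Proof of Theorem 2.** Rounding up can only decrease (6), so we consider the unrounded allocations. By Theorem 1, $\sigma_B^2\le\mathsf{E}[Z_B^*(v)^2]\le e^{-q_B^*(v)}p_B(v)$. Under either allocation,

$$
\mathsf{Var}(Z^*(v))\le\frac{S}{N}\sum_{B\in\mathscr{B}}p_B(v)=\frac{S\,p(v)}{N}.
$$

For (b), this follows by substitution in (6). For (a), the variance is $N^{-1}(\sum_B\sigma_B)^2$, and the Cauchy–Schwarz inequality applies.

Since $p_B(v)\le p(v)$ and $\kappa_B\varepsilon^{m/2}\le1$, summing (5) gives $S\le\Gamma\varepsilon^{-m/2}p(v)^{1-\varepsilon}$. This proves (7). Take logarithms in (7) and divide by $\log p(v)^2$, which tends to $-\infty$. The lower limit in (1) is then at least $1-\varepsilon/2$, and $\varepsilon\in(0,1)$ is arbitrary. □

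**Proof of Corollary 1.** In the norm $\sqrt{Q}$, the distances from $\boldsymbol{\mu}$ and from $\mathbf{0}$ to $\Theta_B^v=v\Theta_B^1$ are $\sqrt{q_B^*(v)}$ and $v\sqrt{q_B}$. They differ by at most $\sqrt{Q(\boldsymbol{\mu})}$, so $q=q_B^*(v)$ satisfies $q=q_Bv^2+O(v)$.

Choose $\varepsilon=1/(2+q)$, for which $q/(1-\varepsilon)\le q+1$. Then (9) and the bound $Z_B^*(v)\le e^{-q}$ give

$$
\kappa_B(2+q)^{-m/2}e^{-q-1}\le p_B(v)\le\mathsf{E}[Z_B^*(v)^2]^{1/2}\le e^{-q}.
$$

Taking logarithms proves the first two claims. The third follows from $\max_Bp_B(v)\le p(v)\le|\mathscr{B}|\max_Bp_B(v)$. □

**Proof of Corollary 2.** The finitely many closed sets $\Theta_B^v$ all miss a neighborhood of the origin, so $p(v)<1$. We may therefore take $\varepsilon=1/(1+\log(1/p(v)))$ in (7). This choice gives $p(v)^{-\varepsilon}\le e$, and (8) follows. By Corollary 1, $\log(1/p(v))=O(v^2)$. □

**Proof of Proposition 1.** There is one basis $B$, and $\Theta_B^v=v\mathbf{e}_1+\mathbb{R}_+^m$. Put $q=Q(v\mathbf{e}_1-\boldsymbol{\mu})$, so that $q\sim v^2$, and put

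$$
\mathbf{g}=\boldsymbol{\Sigma}^{-1}(v\mathbf{e}_1-\boldsymbol{\mu})=v(\mathbf{e}_1+\mathbf{1})-\boldsymbol{\Sigma}^{-1}\boldsymbol{\mu}.
$$

For large $v$, we have $\mathbf{g}\ge(v/2)\mathbf{1}$. The identity $Q(v\mathbf{e}_1+\mathbf{w}-\boldsymbol{\mu})=q+\mathbf{g}^\top\mathbf{w}+Q(\mathbf{w})$ then shows that $\boldsymbol{\mu}_B^*=v\mathbf{e}_1$. For $k=1,2$, the substitution $\mathbf{w}=\mathbf{s}/v$ and dominated convergence give

$$
\mathsf{E}[Z_B^*(v)^k]=e^{-kq}\int_{\mathbb{R}_+^m}e^{-k\mathbf{g}^\top\mathbf{w}}\varphi(\mathbf{w})\,\mathrm{d}\mathbf{w}\sim\frac{\varphi(\mathbf{0})\,e^{-kq}}{2(kv)^m}.
$$

The case $k=1$ yields $\log(1/p(v))\sim v^2$. Dividing the second moment by the square of the first, subtracting one, and dividing by $N$ yields the other claim. □
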